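# Existence of a surrogate density function at typical curves of a Hilbert space

Claude

*Autonomous unpublished manuscript*

A surrogate density for functional data is obtained by factorising the small ball probability into a function of the centre and a function of the radius. We ask whether this can be done, with a positive and finite first factor, when the centre is itself a random element of a separable Hilbert space. For centres drawn from an infinite-dimensional Gaussian law, a series test on the covariance eigenvalues decides whether any distribution at all has this property. For fractional Brownian paths in $L^2$, such a distribution exists exactly when the Hurst index exceeds $1/4$. We then consider centres drawn from the sampled population. The factorisation fails almost surely, even up to constants, for every law that is absolutely continuous with respect to an infinite-dimensional Gaussian law, or to a uniformly elliptic diffusion with $C^2_b$ coefficients. No regularity of the Radon–Nikodym derivative is needed.

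Keywords: functional data; small ball probability; surrogate density; Gaussian measure; diffusion process

AMS Subject Classifications: 62G07; 60G15; 28C20

## 1. Introduction

Curves, spectra and other functional observations are now routinely treated by nonparametric methods (see Ferraty and Vieu 2006). The behaviour of these methods is governed by the probability that an observation falls in a small ball. Since Gasser, Hall, and Presnell (1998), it has been customary to assume that this probability splits asymptotically into a function of the centre times a function of the radius (see, for instance, Masry 2005). Ferraty, Kudraszow, and Vieu (2012) call the first factor a surrogate density and show how to estimate it.

To rank or classify observed curves, one needs the surrogate density to be positive and finite at those curves. The infinite-dimensional experiment of Ferraty et al. (2012, sec. 6.2) uses two populations. The learning curves are Brownian, whereas the test curves, at which the estimator is evaluated, are integrated Brownian. The reason is that the classical formula for shifted Gaussian balls (Li and Shao 2001, Theorem 3.1) covers only centres in the Cameron–Martin space. This raises two questions. How rough can the test curves be, if the learning law may be chosen freely? And can both samples come from the same population?

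Several obstacles are known. Delaigle and Hall (2010) showed, for independent principal component scores, that a density does not exist in general. They and Bongiorno and Goia (2017) gave approximations whose first factor changes with the radius. Azaïs and Fort (2013) observed that a version of the hypothesis that is uniform in the centre forces finite dimension. Dereich and Lifshits (2005) found the logarithmic order of Gaussian balls with random centres, and Klebanov, Lambley, and Sullivan (2023) studied small ball ratios for regular reweightings of Gaussian laws.

Results for a Gaussian law do not pass to general reweightings, because the Lebesgue density theorem can fail (Preiss 1981; Preiss, Riss, and Tišer 2021). By Wang, Yu, Zhang, Zhang, and Zhao (2026, Theorem E), it already fails for Wiener measure on $L^2$.

In this paper, we answer the first question completely for Gaussian test curves in a Hilbert space. We also determine the smallest possible exponent of the volume term when the eigenvalues decay polynomially. We answer the second question negatively for all laws dominated by one of four standard types of model. These negative results rest on one inequality: if small balls keep comparable probabilities when their centre is blurred in many directions, then these probabilities must decrease very quickly with the radius.

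Section 2 fixes the notation. Section 3 treats Gaussian test curves and Section 4 treats test curves from the sampled population, including what can be said for other semi-metrics. Section 5 draws the consequences for fractional Brownian motion and for estimation. The lemmas are proved in Appendix 1.

## 2. The model

Let $\mathcal F$ be a separable real Hilbert space, and let $B(\chi,\varepsilon)$ be the closed ball for its norm. The learning curves are distributed as $\mathbf X$, with law $P$, and we put $\varphi_\chi(\varepsilon)=P(B(\chi,\varepsilon))$. The model of Ferraty et al. (2012) requires a finite function $f$ and a positive function $\phi$ such that

$$\varphi_\chi(\varepsilon)=f(\chi)\phi(\varepsilon)+o(\phi(\varepsilon))\quad\text{as }\varepsilon\to0,\tag{1}$$

$$E(f(\mathbf X))=1.\tag{2}$$

Our negative results concern a weaker property. Define

$$D(P,\phi)=\Big\{\chi:\ 0<\liminf_{\varepsilon\to0}\frac{\varphi_\chi(\varepsilon)}{\phi(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\varphi_\chi(\varepsilon)}{\phi(\varepsilon)}<\infty\Big\}.\tag{3}$$

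This set contains every curve at which (1) holds with $f(\chi)>0$. If $\chi_0\in D(P,\phi)$, then $D(P,\phi)=D(P,\varphi_{\chi_0})$. In particular it is a Borel set, and no regularity of $\phi$ is needed.

A Gaussian test law $\gamma$ is the law of

$$\theta+\sum_{j\ge1}\lambda_j^{1/2}\xi_je_j,\qquad \lambda_1\ge\lambda_2\ge\dots>0,\quad\sum_j\lambda_j<\infty,\tag{4}$$

where $(e_j)$ is orthonormal and the $\xi_j$ are independent standard normal variables. By translation, we take $\theta=0$ in the proofs. We write

$$\chi_j=\langle\chi,e_j\rangle,\qquad T_n(\chi)=\sum_{j>n}\chi_j^2,\qquad\tau_n=\sum_{j>n}\lambda_j .$$

Probabilities of auxiliary random variables are denoted by $\Pr$.

## 3. Gaussian test curves

The relevant condition on the eigenvalues is the following.

(H1) For every $\delta>0$, $\displaystyle\sum_{n\ge1}\frac1n\exp\Big(-\frac{\delta}{n^3\lambda_n^2}\Big)<\infty$.

THEOREM 3.1 *For the Gaussian law $\gamma$ in (4), the following statements are equivalent.*

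*(a) Condition* (H1) *holds.*

*(b) For every Borel function $f:\mathcal F\to[0,\infty)$, there are a probability $P$ and a function $\phi$ such that (1) holds at $\gamma$-almost every $\chi$. Here $\phi$ is continuous and strictly increasing near zero, with $\phi(0+)=0$.*

*(c) There are a probability $P$ and a positive function $\phi$ with $\gamma(D(P,\phi))>0$.*

*Remark 3.2* (a) Put $b_k=8^k\lambda_{2^k}^2$. For $2^k\le n\le2^{k+1}$ we have $b_{k+1}/8\le n^3\lambda_n^2\le8b_k$. Hence (H1) is equivalent to

$$\sum_k\exp(-\delta/b_k)<\infty\quad\text{for all }\delta>0,\tag{5}$$

which has the form of Prokhorov's criterion for the strong law. It implies $\lambda_n=o(n^{-3/2})$, and it follows from $\lambda_n=o(n^{-3/2}(\log\log n)^{-1/2})$.

(b) The Cameron–Martin space of a Gaussian law on $\mathcal F$ can carry $\gamma$ only if $\sum\lambda_n^{1/2}<\infty$, since the square root of the covariance of $\gamma$ is then a product of two Hilbert–Schmidt operators. Brownian test curves are therefore beyond the classical formula, although they satisfy (H1).

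The next result gives the size of the volume term.

THEOREM 3.3 *Let $a>3/2$ and $q=2/(a-3/2)$.*

*(a) If $\inf_nn^a\lambda_n>0$ and $\gamma(D(P,\phi))>0$, then $\varepsilon^q\log(1/\phi(\varepsilon))\to\infty$ as $\varepsilon\to0$.*

*(b) If $\lambda_n=O(n^{-a})$ and $q'>q$, then in Theorem 3.1(b) one can have $\log(1/\phi(\varepsilon))=O(\varepsilon^{-q'})$.*

We first replace balls by Gaussian kernels, a standard device in the study of uniformly distributed measures (see Kirchheim and Preiss 2002). Fix $\chi_0\in D(P,\phi)$ and set

$$u_t(\chi)=\int e^{-\|\chi-y\|^2/2t}\,dP(y)=\int_0^\infty\varphi_\chi(r)\frac rte^{-r^2/2t}\,dr,\qquad L(t)=-\log u_t(\chi_0).$$

The function $L$ is non-negative and non-increasing. For every $\varepsilon>0$,

$$L(t)\le\frac{\varepsilon^2}{2t}+\log\frac1{\varphi_{\chi_0}(\varepsilon)},\qquad\text{and hence}\quad\lim_{t\to0}tL(t)=0.\tag{6}$$

If $\chi\in D(P,\phi)$, then $\varphi_\chi/\varphi_{\chi_0}$ is bounded away from zero and infinity on $(0,\infty)$. Therefore $D(P,\phi)$ is covered by the closed sets

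$$A_C=\{\chi:\ |\log u_t(\chi)+L(t)|\le C\text{ for all }t>0\},\qquad C=1,2,\dots$$

We need three lemmas. The first is the inequality mentioned in the introduction.

LEMMA 3.4 *Let $\chi\in A_C$ and $r\ge0$. Let $g$ be a centred Gaussian vector whose covariance $\Gamma$ has finite rank and operator norm at most $w$. Assume that*

$$\Pr(\operatorname{dist}(\chi+g,A_C)\le r)\ge1/2,$$

*and put $c_0=2C+2$ and $c_1=1/(24c_0)$.*

*(i) For all $t>0$,*
$$L(t)-L(t+r^2+w)\ge\tfrac12\log\det\big(I+\Gamma/(t+r^2)\big)-c_0.$$

*(ii) If $r^2\le w$ and $\operatorname{tr}\Gamma\ge Nw$ for a real number $N\ge1/c_1$, then $L(c_1Nw)\ge N/12$.*

Recall that laws $Q_i$ are contiguous to $Q$ if $Q(E_i)\to0$ implies $Q_i(E_i)\to0$. This holds whenever the Kullback–Leibler divergences $\mathrm{KL}(Q_i\|Q)$ are bounded.

LEMMA 3.5 *Let $X$ have law $Q$. Suppose that $X_i\to X$ in probability and that the laws of the $X_i$ are contiguous to $Q$. Then $\Pr(X\in A,\,X_i\notin A)\to0$ for every closed set $A$.*

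*If moreover $Q(A)>0$ and $X_i=X+g_i$ with $g_i$ independent of $X$, then for each large $i$ some $\chi\in A$ satisfies $\Pr(\chi+g_i\in A)\ge1/2$.*

The third lemma constructs the learning law.

LEMMA 3.6 *Let $0<\kappa<\rho<\beta<1$ and $m=m(t)=\lceil t^{\beta-1}\rceil$. Let $n=n(t)\ge m(t)$ be Borel and integer-valued. Let $s$ be continuous on $(0,1]$, with $s(0+)=0$ and $s(t)-t^\kappa$ non-decreasing. Assume that, as $t\to0$,*

$$\tau_m=O(t^\beta),\qquad tn=o(s(t)),\qquad s(t)t^\beta=o(t^{2\rho}),\tag{7}$$

*and that, for $\gamma$-almost every $\chi$,*

$$T_m(\chi)=O(t^\beta),\qquad T_m(\chi)-\tau_m=o(t^{(1+\rho)/2}),\qquad T_n(\chi)-\tau_n=o(t).\tag{8}$$

*Then statement (b) of Theorem 3.1 holds. For small $\varepsilon$, one can take*

$$\phi(\varepsilon)=c\int_0^{\varepsilon^2}e^{-\Psi(b)}db,\qquad\Psi(b)=\int_b^{s(1)}\frac{dz}{2t(z)},$$

*where $c>0$ and $t(\cdot)$ is the inverse function of $s$.*

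*Proof of Theorem 3.1* Taking $f=1$ shows that (b) implies (c).

We prove that (c) implies (a). Choose $C$ with $\gamma(A_C)>0$, and suppose that the series (5) diverges for some $\delta$. It still diverges when the indices with $b_k\le1/k$ are removed, and we consider only large remaining indices. Put

$$w_k=\delta^{1/2}4^{-k},\qquad g_k=w_k^{1/2}\sum_{2^{k-1}<j\le2^k}\xi_j'e_j,$$

where the $\xi_j'$ are independent standard normal variables, independent of $X\sim\gamma$. In this block, $w_k/\lambda_j\le(\delta2^{-k}/b_k)^{1/2}\le1/2$. The law $\gamma_k$ of $X+g_k$ thus has a density $R_k$ with respect to $\gamma$, and

$$\int R_k^2\,d\gamma=\prod_{2^{k-1}<j\le2^k}\big(1-w_k^2/\lambda_j^2\big)^{-1/2}\le\exp(\delta/b_k).$$

The functions $R_k-1$ depend on disjoint blocks of scores, so they are orthogonal in $L^2(\gamma)$. Bessel's inequality gives, for every Borel set $E$,

$$\sum_k(\gamma_k(E)-\gamma(E))^2\exp(-\delta/b_k)\le1.$$

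Hence $\gamma_k(E)\to\gamma(E)$ along a subsequence.

By martingale convergence, there is a set $Z$, depending on finitely many scores, such that $E=A_C\cap Z$ satisfies $\gamma(E)>\frac34\gamma(Z)$. For large $k$, adding $g_k$ does not affect membership of $Z$. Along the subsequence we therefore have, eventually,

$$\Pr(X\in E,\ X+g_k\in E)\ge\gamma(E)+\gamma_k(E)-\gamma(Z)\ge\tfrac12\gamma(Z).$$

So some $\chi\in A_C$ satisfies $\Pr(\chi+g_k\in A_C)\ge1/2$. Apply Lemma 3.4(ii) with $N=2^{k-1}$. At $t_k=c_1Nw_k\to0$, we get $t_kL(t_k)\ge c_1\delta^{1/2}/48$, which contradicts (6).

We now prove that (a) implies (b). Let

$$M_k=\max_{2^k<n\le2^{k+1}}\Big|\sum_{2^k<j\le n}\lambda_j(\xi_j^2-1)\Big|.$$

The maximal form of Bernstein's inequality gives, with an absolute constant $c>0$,

$$\Pr(M_k>z)\le2\exp\Big\{-c\min\Big(\frac{z^2}{2^k\lambda_{2^k}^2},\frac z{\lambda_{2^k}}\Big)\Big\}.\tag{9}$$

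For $z=\delta2^{-k}$, the two terms in the minimum are $\delta^2/b_k$ and $\delta(2^k/b_k)^{1/2}$. By (5) and the Borel–Cantelli lemma, $M_k=o(2^{-k})$ almost surely. Since $|T_n-\tau_n|\le2\sum_{i\ge k}M_i$ for $n\ge2^k$, we obtain $n(T_n-\tau_n)\to0$ almost surely.

There is then a deterministic sequence $\eta_n\downarrow0$ with $n(T_n-\tau_n)=o(\eta_n)$ almost surely. Indeed, choose increasing $n_i$ with $\Pr(\sup_{n\ge n_i}n|T_n-\tau_n|>i^{-2})\le2^{-i}$, and put $\eta_n=1/i$ for $n_i\le n<n_{i+1}$.

Take $\beta=1/3$, $\rho=1/7$ and $\kappa=1/8$. Let $n(t)$ be the least integer $n\ge m(t)$ with $\eta_n\le tn$. Then $tn(t)\le tm+t+\eta_m\to0$. Choose a continuous non-decreasing $s_0$ with $s_0(0+)=0$ and $s_0(t)\ge(tn(t))^{1/2}$ near zero, and put $s(t)=t^\kappa+s_0(t)$.

We have $\tau_m=O(m^{-1/2})=O(t^{1/3})$. Almost surely, $T_m-\tau_m=o(t^{2/3})$ and $T_n-\tau_n=o(t)$. Thus (7) and (8) hold, and Lemma 3.6 applies. ■

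*Proof of Theorem 3.3* Put $a'=a-1/2>1$, so that $q=2/(a'-1)$.

(a) Choose $C$ with $\gamma(A_C)>0$ and fix $K>0$. Let $w_n=Kn^{-a-1/2}$ and $g_n=w_n^{1/2}\sum_{j\le n}\xi_j'e_j$. Then $g_n\to0$ in probability. The divergence of the law of $X+g_n$ from $\gamma$ is at most $\frac14\sum_{j\le n}w_n^2/\lambda_j^2$, which is bounded in $n$. Lemmas 3.5 and 3.4(ii) give $L(c_1Kn^{-a'})\ge n/12$ for all large $n$. Since $L$ is monotone and $K$ is arbitrary,

$$\lim_{t\to0}t^{1/a'}L(t)=\infty.\tag{10}$$

With $\varepsilon^2=t^{1-1/a'}$, inequality (6) becomes $\log(1/\varphi_{\chi_0}(\varepsilon))\ge\varepsilon^{-q}(t^{1/a'}L(t)-\frac12)$. This proves (a).

(b) Taking $z=k2^{-ka'}$ in (9) gives $T_n-\tau_n=O(n^{-a'}\log n)$ almost surely. Choose

$$0<\kappa<1-1/a',\qquad1/a'<\zeta<1-\kappa,\qquad\beta=1-1/a,\qquad\kappa<\rho<(\kappa+\beta)/2,$$

and put $s(t)=t^\kappa$ and $n(t)=\lceil t^{-\zeta}\rceil$. Then $\tau_m=O(t^\beta)$ and $T_m-\tau_m=O(t^{(1+\beta)/2}\log(1/t))$, and (7) and (8) follow. Lemma 3.6 gives $\log(1/\phi(\varepsilon))=O(\varepsilon^{-2(1-\kappa)/\kappa})$. The exponent $2(1-\kappa)/\kappa$ tends to $q$ as $\kappa\uparrow1-1/a'$. ■

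## 4. Test curves from the sampled population

We consider reference laws $Q$ of four types.

(H2a) $Q$ is a Gaussian law of the form (4).

(H2b) $Q$ is the law of (4) with $\lambda_j=O(j^{-a})$ for some $a>1$, where the $\xi_j$ are now any independent variables with mean zero, variance one and $\sup_{j}\sup_{z\ne0}z^{-2}\mathrm{KL}(\xi_j+z\,\|\,\xi_j)<\infty$.

(H2c) $Q$ is the law of $S+G$, where $G$ is Gaussian as in (4) and $S$ is independent of $G$. For some $a>3/2$, we have $\inf_nn^a\lambda_n>0$, while $Q$ has a finite second moment and covariance eigenvalues $O(n^{1/2-a})$.

(H2d) $\mathcal F=L^2([0,1];\mathbb R^{p'})$ and $Q$ is the law of $\Pi Y$, where $\Pi:\mathbb R^p\to\mathbb R^{p'}$ is linear and non-zero, and
$$dY_s=\sigma(s,Y_s)\,dW_s,\qquad Y_0=y_0.$$
Here $W$ is a Brownian motion in $\mathbb R^p$. The $p\times p$ matrix $\sigma$ is Borel and $C^2$ in space, and $\sigma$, $\sigma^{-1}$ and the first two space derivatives of $\sigma$ are bounded.

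THEOREM 4.1 *Let $Q$ satisfy one of* (H2a)–(H2d)*. For every probability $P$ and every positive function $\phi$, the restriction of $P$ to $D(P,\phi)$ is singular with respect to $Q$. In particular, $P(D(P,\phi))=0$ whenever $P\ll Q$.*

*Remark 4.2* Condition (H2b) allows Laplace, logistic and finite-variance Student scores. Condition (H2c) covers real square-integrable Lévy processes with a Brownian component. The map $\Pi$ in (H2d) allows unobserved coordinates, as in stochastic volatility models. By Girsanov's theorem, adding a bounded measurable drift in (H2d) gives an equivalent law, so this case is included.

The proof compares Lemma 3.4 with an upper bound on $L$.

LEMMA 4.3 *Let $Q$ have a finite second moment and covariance eigenvalues $\sigma_j$. Suppose that $P\ge\eta Q$ on a Borel set $E\subset A_C$, where $\eta>0$ and $Q(E)>0$. Then, for some $M>0$ and all $t>0$,*

$$L(t)\le M+\tfrac12\sum_j\log(1+M\sigma_j/t).\tag{11}$$

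A diffusion law can be singular to its translates. In that case we use instead the adapted perturbation of Bismut (1984). Below, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm.

LEMMA 4.4 *Under* (H2d)*, there are a constant $c$ and a continuous process $J$ of invertible matrices, adapted to $W$, with the following property. Let $k:[0,1]\to\mathbb R^p$ be $C^1$ with $k(0)=0$, and let*

$$dY^k_s=\sigma(s,Y_s^k)\,dW_s+J_sk'(s)\,ds,\qquad Y_0^k=y_0.$$

*Then $E\|Y^k-Y-Jk\|^2\le c\int_0^1|k|^4$. For every $R>0$ and every Borel set $E$ of paths,*

$$\Pr(Y^k\in E)\le\Pr(\sup|J|\ge R)+\exp\Big(cR^2\int_0^1|k'|^2\Big)\Pr(Y\in E)^{1/2}.$$

*Proof of Theorem 4.1* Suppose that the restriction is not singular. Then the assumptions of Lemma 4.3 hold for some $C$ and some $E\subset A_C\cap D(P,\phi)$. So (11) holds and $Q(A_C)>0$.

*Cases* (H2a) *and* (H2b). Under (H2a), Theorem 3.1 gives $\lambda_j=O(j^{-3/2})$. It is therefore enough to treat (H2b), where $\sigma_j=\lambda_j$. Fix $K>0$ and define

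$$V_K(t)=\tfrac12\sum_j\log_+(K\lambda_j/t),\qquad\Delta(t)=\sum_j\big(1-t/(K\lambda_j)\big)_+.$$

For $t<t'$, let $g$ have independent centred normal scores with variances $w_j=(\min(t',K\lambda_j)-t)_+$. Its covariance $\Gamma$ has finite rank and norm at most $t'-t$, and

$$\tfrac12\log\det(I+\Gamma/t)=V_K(t)-V_K(t'),\qquad\sum_jw_j/\lambda_j=K(\Delta(t)-\Delta(t')).$$

Let $X\sim Q$ be independent of $g$. By convexity, the divergence of the law of $X+g$ from $Q$ is at most a constant times $\sum w_j/\lambda_j$. Also, $\operatorname{tr}\Gamma\le\sum_j\min(t',K\lambda_j)\to0$ as $t'\to0$. By Lemma 3.5 and Lemma 3.4(i) with $r=0$, there is $t_0>0$ such that

$$L(t)-L(t')\ge V_K(t)-V_K(t')-c_0$$

whenever $t<t'\le t_0$ and $\Delta(t)-\Delta(t')\le2c_0$.

The interval $[t,t_0]$ can be cut into at most $1+\Delta(t)/(2c_0)$ such pieces. Since $\log z-1+1/z\ge\log_+(z/e)$ for $z\ge1$, summation gives

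$$L(t)\ge V_K(t)-\tfrac12\Delta(t)-O(1)\ge V_{K/e}(t)-O(1).\tag{12}$$

Let $N(t)=\#\{j:M\lambda_j>t\}$ and $F(t)=\sum_j\min(t,M\lambda_j)=\int_0^tN$. From $\log(1+z)\le\log_+z+\min(z,1)$ and (11), we get $L(t)\le M+V_M(t)+F(t)/(2t)$. For $K>eM$, comparison with (12) yields

$$N(t)\log\frac K{eM}\le\frac{F(t)}t+O(1).$$

Now $N(t)\to\infty$ and $K$ is arbitrary, so $N(t)/F(t)=o(1/t)$. Integrating, we obtain $\log F(t)=o(\log(1/t))$. But $\lambda_j=O(j^{-a})$ implies $F(t)=O(t^{1-1/a})$, a contradiction.

*Case* (H2c). Conditioning on $S$ shows that some translate of the law of $G$ charges $A_C$. Hence (10) holds with $a'=a-1/2$. On the other hand, (11) gives $L(t)=O(t^{-1/a'})$.

*Case* (H2d). Put $X=\Pi Y$. Since $E|X_s-X_{s'}|^2=O(|s-s'|)$, approximation by step functions gives $\sum_{j>p'n}\sigma_j=O(1/n)$. Thus $\sigma_j=O(j^{-2})$, and (11) gives $L(t)=O(t^{-1/2})$.

Choose $R$ such that the event

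$$\Omega_0=\{X\in A_C,\ R^{-1}\le|\Pi J_s|^2\le R\text{ for all }s\}$$

has positive probability. Fix $K>0$ and put

$$k_n(s)=(2Kn^{-3})^{1/2}\sum_{j\le n}\xi'_j\sin(\pi js),$$

where the $\xi'_j$ are independent standard normal vectors in $\mathbb R^p$, independent of $W$. Then $E\int|k_n'|^2=O(1)$ and $E\int|k_n|^4=O(n^{-4})$.

Let $X_n=\Pi Y^{k_n}$, $g_n=\Pi Jk_n$ and $w=RKn^{-3}$, and apply Lemma 4.4 conditionally on $k_n$. It shows that $X_n\to X$ in probability, that the laws of the $X_n$ are contiguous to $Q$, and that $E\|X_n-X-g_n\|^2=O(n^{-4})=o(w)$. By Lemma 3.5,

$$\Pr\big(\Omega_0\cap\{\operatorname{dist}(X+g_n,A_C)^2>w\}\big)\to0.$$

Given $W$, the vector $g_n$ is centred Gaussian. On $\Omega_0$ its covariance has norm at most $w$ and trace at least $Kn^{-2}/R=(n/R^2)w$. So, for each large $n$, some path of $W$ in $\Omega_0$ satisfies the assumptions of Lemma 3.4(ii) with $N=n/R^2$. Consequently

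$$L\Big(\frac{c_1K}{Rn^2}\Big)\ge\frac n{12R^2}.$$

Since $K$ is arbitrary, this contradicts $L(t)=O(t^{-1/2})$. ■

One may hope to avoid Theorem 4.1 by changing the semi-metric. For Gaussian curves, no semi-metric for which the scores are continuous achieves this for all values of the mean.

THEOREM 4.5 *Let $\gamma$ be as in (4), and let $d$ be a Borel semi-metric on $\mathcal F$ for which every score $\chi\mapsto\chi_j$ is continuous. For $\omega\in\{0,1\}^{\mathbb N}$, let $P_\omega$ be the translate of $\gamma$ by $\sum\omega_j\lambda_j^{1/2}e_j$. For almost every $\omega$ under fair coin tossing, and for every $\phi$, the set $D(P_\omega,\phi)$ defined with $d$-balls is $P_\omega$-null.*

*Proof* We adapt a standard argument on cocycles from ergodic theory. With $0/0=0$, define

$$r(\omega,\chi,\chi')=\limsup_n\frac{P_\omega(B_d(\chi,1/n))}{P_\omega(B_d(\chi',1/n))}.$$

Let $\mathbb M$ be the law of $(\omega,\chi,\chi')$ when, given $\omega$, the two curves are independent with law $P_\omega$. Let $\pi_j$ flip the digit $\omega_j$ and leave the curves unchanged. The flip multiplies $P_\omega$ by a density proportional to $\exp(\pm\chi_j\lambda_j^{-1/2})$. Continuity of the scores gives

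$$r\circ\pi_j=r\,\exp\big(\pm(\chi_j-\chi_j')\lambda_j^{-1/2}\big).$$

The image of $\mathbb M$ under $\pi_j$ has a density of $L^2(\mathbb M)$-norm $e$, so $\|F\circ\pi_j\|_1\le e\|F\|_2$ for every $F$. Functions of the curves and of finitely many digits are dense in $L^2(\mathbb M)$, and each is invariant under $\pi_j$ for large $j$. Hence $\arctan r\circ\pi_j\to\arctan r$ in $L^1(\mathbb M)$.

It follows that $(\chi_j-\chi_j')\lambda_j^{-1/2}\to0$ in probability on $\{0<r<\infty\}$. These variables all have law $N(0,2)$, so this event is null. Finally, $D(P_\omega,\phi)$ lies in the Borel set $D'$ obtained by restricting (3) to $\varepsilon=1/n$, and $0<r(\omega,\cdot,\cdot)<\infty$ on $D'\times D'$. Fubini's theorem completes the proof. ■

## 5. Some corollaries

Fractional Brownian motion with Hurst index $\alpha$ has eigenvalues of exact order $n^{-1-2\alpha}$ in $L^2[0,1]$ (Bronski 2003). Theorems 3.1 and 3.3 give the following.

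COROLLARY 5.1 *Let the test curves be fractional Brownian paths in $L^2[0,1]$ with index $\alpha\in(0,1)$.*

*If $\alpha\le1/4$, then for every $P$ and $\phi$ they lie outside $D(P,\phi)$ almost surely.*

*If $\alpha>1/4$, every positive finite Borel function is the surrogate density of some law at almost all of them. In that case $\varepsilon^{1/(\alpha-1/4)}\log(1/\phi(\varepsilon))$ must tend to infinity, and no larger exponent has this property.*

For Brownian test curves the critical order of $\log(1/\phi)$ is thus $\varepsilon^{-4}$, whereas the small ball exponent of Wiener measure has order $\varepsilon^{-2}$.

COROLLARY 5.2 *Let $P\ll Q$, where $Q$ satisfies one of* (H2a)–(H2d)*. If (1) holds $P$-almost everywhere, then $f(\mathbf X)=0$ almost surely. Thus (1) and (2) are incompatible.*

This is immediate from Theorem 4.1. Next, let $\mathbf X_1,\dots,\mathbf X_n$ be independent with law $P$. With the box kernel, the estimator of Ferraty et al. (2012, Corollary 5.3), normalised at $\chi_0$, is

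$$\hat f_0(\chi)=\frac{\#\{i:\mathbf X_i\in B(\chi,h_n)\}}{\#\{i:\mathbf X_i\in B(\chi_0,h_n)\}}.$$

Call the bandwidths admissible if $h_n\to0$ and both expected counts tend to infinity.

COROLLARY 5.3 *(a) Under* (H1)*, let $P$ be given by Theorem 3.1(b) with $f>0$. For $\gamma\otimes\gamma$-almost every $(\chi,\chi_0)$ and all admissible bandwidths, $\hat f_0(\chi)\to f(\chi)/f(\chi_0)$ in probability.*

*(b) Let $P$ be as in Corollary 5.2. For $P\otimes P$-almost every $(\chi,\chi_0)$, there are admissible bandwidths for which $\hat f_0(\chi)$ tends in probability to zero or to infinity.*

*Proof* For admissible bandwidths, Chebyshev's inequality shows that each count divided by its expectation tends to one in probability. This proves (a).

For (b), apply Theorem 4.1 with $\phi=\varphi_{\chi_0}$, for each $\chi_0$ in the support of $P$. For almost every pair, there are radii $\varepsilon_i\to0$ along which $\varphi_\chi/\varphi_{\chi_0}$ tends to zero or to infinity. Let $h_n$ run through these radii slowly enough. ■

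## 6. Conclusions

In a Hilbert space, (H1) describes exactly the Gaussian populations on which some surrogate density is positive and finite. Brownian motion is one of them. The learning law must, however, be singular with respect to the test law, and the laws constructed here satisfy (1) only at almost every test curve, as far as we prove. For the Gaussian and diffusion models of Section 4, and for all laws that they dominate, there is no positive surrogate density at the observed curves. Theorems 3.1, 3.3 and 4.1 use the Hilbert norm in an essential way, and we do not settle their analogues for the supremum norm.

## Appendix 1. Proofs of the lemmas

### A.1. *Proof of Lemma* 3.4

For $r>0$ and any $z,z',y\in\mathcal F$,

$$\frac{\|z-y\|^2}{t+r^2}\le\frac{\|z'-y\|^2}t+\frac{\|z-z'\|^2}{r^2}.$$

Letting $z'$ range over $A_C$, we get $u_{t+r^2}(z)\ge e^{-1/2-C-L(t)}$ whenever $\operatorname{dist}(z,A_C)\le r$. This also holds for $r=0$, since $A_C$ is closed.

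With $v=t+r^2$, Gaussian integration gives

$$\begin{aligned}Eu_v(\chi+g)&=\det(I+\Gamma/v)^{-1/2}\int e^{-\langle(vI+\Gamma)^{-1}(\chi-y),\,\chi-y\rangle/2}\,dP(y)\\&\le\det(I+\Gamma/v)^{-1/2}\,u_{v+w}(\chi).\end{aligned}$$

The left-hand side is at least $\frac12e^{-1/2-C-L(t)}$, and $u_{v+w}(\chi)\le e^{C-L(v+w)}$. This proves (i).

For (ii), we may take $r^2=w$. By concavity,

$$\log\det(I+\Gamma/v)\ge N\log(1+w/v)\ge\tfrac N2\log(1+2w/v).$$

Hence $L(t)-L(t+2w)\ge\frac N4\log\frac{t+3w}{t+w}-c_0$. Put $l=\lceil c_1N\rceil\le2c_1N$ and sum over $t=(l+2i)w$, $0\le i<l$. We obtain

$$L(c_1Nw)\ge L(lw)\ge\frac N4\log\frac{3l+1}{l+1}-lc_0\ge\frac{N\log2}4-\frac N{12}\ge\frac N{12}.\qquad■$$

### A.2. *Proof of Lemma* 3.5

Choose $\delta_i\to0$ with $\Pr(\|X_i-X\|>\delta_i)\to0$, and let $E_i=\{0<\operatorname{dist}(\cdot,A)\le\delta_i\}$. Then $Q(E_i)\to0$, and

$$\Pr(X\in A,\,X_i\notin A)\le\Pr(\|X_i-X\|>\delta_i)+\Pr(X_i\in E_i)\to0.$$

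The second assertion follows from Fubini's theorem. ■

### A.3. *Proof of Lemma* 3.6

The use of finite-dimensional approximations to control small balls in Hilbert space goes back to Preiss (1981) and Preiss and Tišer (1997). We superpose finite-dimensional layers, one for each squared radius $b$. Each layer is nearly translation invariant in the first $m$ coordinates and lies on a thin spherical shell in the others.

*Step 1: the scales.* The assumptions on $s$ give $b\ge t(b)^\kappa$ and $|t(z)^\kappa-t(b)^\kappa|\le|z-b|$. Hence, as $b\to0$ and uniformly over $|z-b|\le t(b)^\rho$,

$$\frac{t(z)}{t(b)}\to1,\qquad\frac1{t(z)}-\frac1{t(b)}=O\big(t(b)^{-1-\kappa}|z-b|\big).\tag{A1}$$

Write $t=t(b)$, and put

$$\ell=t^{1/2+(\kappa+\rho)/4},\qquad\mu=mt-\tau_m+2\tau_n,\qquad n^*=1+\max\{n(t),m(t^{3/\beta})\}.$$

The last condition in (7) gives $2\rho<\kappa+\beta$, so $3\rho<\kappa+2$. Therefore

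$$|\mu|+\tau_n+\ell=o(t^\rho),\qquad\ell^2t^{-1-\kappa}=t^{(\rho-\kappa)/2},\qquad\ell^2t^{-1-\rho}=t^{-(\rho-\kappa)/2}.\tag{A2}$$

Also $t^\rho=o(b)$ and $t=o(\ell)$.

The function $f$ is the $\gamma$-almost everywhere limit of a sequence of positive bounded Lipschitz functions. Running through this sequence slowly, we obtain functions $f_t$ that tend to $f$ almost everywhere as $t\to0$, and whose suprema and Lipschitz constants are at most $\log(1/t)$ for small $t$.

*Step 2: the measure.* Let $y'\in\operatorname{span}(e_1,\dots,e_m)$, $y''\in\operatorname{span}(e_{m+1},\dots,e_n)$ and $v\in\mathbb R$ range over the set

$$\|y'\|\le1/t,\qquad\|y''\|^2\le b/2,\qquad|v|\le\ell.$$

Define

$$h=(b-\mu+v-\|y''\|^2)^{1/2},\qquad y=y'+y''+he_{n^*}.$$

For small $b$, we have $b/4\le h^2\le2b$. Let $\nu_b$ be the image, under $(y',y'',v)\mapsto y$, of

$$f_t(y')\,(2\pi t)^{-n/2}\exp\Big(\frac{h^2+\tau_n-b}{2t}\Big)\,dy'\,dy''\,\frac{dv}{2\ell}.\tag{A3}$$

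By (A2), $h^2+\tau_n-b=-\|y''\|^2+o(t^\rho)$. Since $m\log(1/t)=o(t^{\rho-1})$, integration gives $\nu_b(\mathcal F)\le\exp(o(t^{\rho-1}))$. By (A1), $\Psi(b)-\Psi(b+t^\rho)\ge t^{\rho-1}/3$ for small $b$. So, for a small enough $b_0$,

$$e^{-\Psi(b)}\nu_b(\mathcal F)\le\exp\big(-\Psi(b+t^\rho)-t^{\rho-1}/4\big)\le1,\qquad0<b<b_0.\tag{A4}$$

Thus $\nu=\int_0^{b_0}e^{-\Psi(b)}\nu_b\,db$ is finite and non-zero. We take $P=\nu/\nu(\mathcal F)$.

*Step 3: one layer.* Fix $\chi$ in the closed span of the $e_j$ such that (8) holds, $f_t(\chi)\to f(\chi)$, and $T_j(\chi)>0$ for all $j$. Almost every $\chi$ has these properties. Layers with $b$ bounded away from zero lie in the span of finitely many $e_j$, so they miss all small enough balls around $\chi$. We therefore need only estimates as $b\to0$. They are uniform in $y$ but may depend on $\chi$.

By (8), $\chi_{n^*}^2\le T_{m(t^{3/\beta})}(\chi)=O(t^3)$. Let $\chi'$ and $\chi''$ be the projections of $\chi$ on the two subspaces of Step 2, and put $u=\|\chi-y\|^2-b$. Then

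$$u=\|\chi'-y'\|^2+T_m(\chi)-2\langle\chi'',y''\rangle-2h\chi_{n^*}-\mu+v.\tag{A5}$$

Since $|\langle\chi'',y''\rangle|\le(bT_m(\chi))^{1/2}=o(t^\rho)$, all terms after the first are $o(t^\rho)$. In particular, $u\ge-t^\rho$. Call $\{u\le t^\rho\}$ the near part of the layer. There, $\|\chi-y'\|^2\le2t^\rho$. Consequently the constraint $\|y'\|\le1/t$ is automatic, and $f_t(y')=f(\chi)+o(1)$.

We also have

$$h^2+\tau_n-b=u-\|\chi'-y'\|^2-\|\chi''-y''\|^2+\{\tau_n-T_n(\chi)+2h\chi_{n^*}\},$$

and the term in braces is $o(t)$. On the near part, (A3) therefore equals $(f(\chi)+o(1))e^{u/2t}$ times the law of

$$y'=\chi'+t^{1/2}Z',\qquad y''=\chi''+t^{1/2}Z'',\qquad v\text{ uniform on }[-\ell,\ell],$$

restricted to the event $\mathcal E=\{\|y''\|^2\le b/2\}$. Here $Z'$ and $Z''$ are standard normal vectors, and $Z'$, $Z''$ and $v$ are independent. By Markov's inequality, $\Pr(\mathcal E^c)\le2(T_m(\chi)+nt)/b\to0$.

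In these variables, (A5) reads $u=U+v-2h\chi_{n^*}$, where

$$U=t(\|Z'\|^2-m)-2t^{1/2}\langle\chi'',Z''\rangle-(T_m(\chi)-\tau_m)+2(T_n(\chi)-\tau_n).$$

The two random terms have variance $O(t^{1+\beta})$, and the other two are $o(t^{(1+\rho)/2})$. For $z\le t^\rho$ we have $z/t\ge z^2t^{-1-\rho}$. The chi-square and normal tail bounds thus give

$$\Pr(|U|\ge z)\le4\exp(-cz^2t^{-1-\rho}),\qquad t^{(1+\rho)/2}\le z\le t^\rho.$$

Given $(Z',Z'')$ in $\mathcal E$, the map $v\mapsto u$ has derivative $1-\chi_{n^*}/h=1+o(1)$, and it differs from $U+v$ by $o(\ell)$. The law of $u$ on $\mathcal E$ therefore has a density $p_b$. For each fixed $\delta\in(0,1)$ there is $c_\delta>0$ such that

$$\begin{aligned}&p_b(u)\le(1+o(1))/(2\ell)&&\text{for all }u,\\&p_b(u)\ge(1-o(1))/(2\ell)&&\text{for }|u|\le(1-\delta)\ell,\\&p_b(u)\le4\ell^{-1}\exp(-c_\delta u^2t^{-1-\rho})&&\text{for }(1+\delta)\ell\le|u|\le t^\rho.\end{aligned}\tag{A6}$$

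For the second line, $u$ is attained whenever $|U|\le\delta\ell/2$. For the third, it can be attained only if $|U|\ge\delta|u|/4$.

*Step 4: adding the layers.* Under the near parts of $\nu$, the variable $\|\chi-y\|^2$ has a density. As $r\to0$, its value at $r$ is

$$(f(\chi)+o(1))\,e^{-\Psi(r)}\int_{|r-b|\le t(b)^\rho}e^{R(r,b)}p_b(r-b)\,db,$$

where, by (A1),

$$R(r,b)=\int_b^r\Big(\frac1{2t(b)}-\frac1{2t(z)}\Big)dz=O\big(t^{-1-\kappa}(r-b)^2\big).$$

On the range of integration, $t(b)/t(r)\to1$ uniformly, and the same holds for $\ell$.

Where $|r-b|\le(1+\delta)\ell$, (A2) gives $R(r,b)\to0$. By (A6), this part of the integral lies between $1-\delta-o(1)$ and $1+\delta+o(1)$.

Elsewhere, $R(r,b)$ is negligible compared with the exponent in the last line of (A6), because $\kappa<\rho$. That part is $O(\ell^{-1}\exp(-c_\delta t^{-(\rho-\kappa)/2}/2))=o(1)$.

As $\delta$ is arbitrary, the density equals $(f(\chi)+o(1))e^{-\Psi(r)}$.

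It remains to bound the far parts. If $u>t^\rho$ and $\|\chi-y\|^2\le r$, then $b+t(b)^\rho<r$. By (A4), such points have total mass at most $r\exp(-\Psi(r)-t(r)^{\rho-1}/4)$. By (A1), $\int_0^re^{-\Psi}\ge t(r)e^{-\Psi(r)-1}$ for small $r$, so this mass is negligible. We conclude that

$$\nu(B(\chi,\varepsilon))=(f(\chi)+o(1))\int_0^{\varepsilon^2}e^{-\Psi(b)}\,db.\qquad■$$

### A.4. *Proof of Lemma* 4.3

The form $[\mu,\mu']=\iint e^{-\|x-y\|^2/2t}\,d\mu(x)\,d\mu'(y)$ is positive semi-definite on finite signed measures. Let $Q_E=Q(\cdot\mid E)$. Since $E\subset A_C$,

$$e^{C-L(t)}\ge\int u_t\,dQ_E\ge\eta Q(E)\,[Q_E,Q_E].$$

The covariance eigenvalues of $Q_E$ satisfy $\sigma_j'\le\sigma_j/Q(E)$. Let $G$ be the Gaussian measure with the same mean and covariance as $Q_E$, and put $z_j=\sigma_j'/t$. Gaussian integration and Jensen's inequality give

$$[G,G]\le\prod_j(1+z_j)^{-1/2},\qquad[Q_E,G]\ge\prod_j(1+z_j)^{-1/2}\exp\Big(-\frac{z_j}{2(1+z_j)}\Big).$$

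By convexity of the exponential, $(1+z)e^{2z/(1+z)}\le1+e^2z$. The Cauchy–Schwarz inequality now yields

$$[Q_E,Q_E]\ge\frac{[Q_E,G]^2}{[G,G]}\ge\prod_j(1+e^2z_j)^{-1/2},$$

and (11) follows. ■

### A.5. *Proof of Lemma* 4.4

Let $\sigma^{(i)}$ be the columns of $\sigma$, and define

$$dJ_s=\sum_i\partial\sigma^{(i)}(s,Y_s)J_s\,dW_s^i,\qquad J_0=I.$$

This linear equation has bounded coefficients. So $J$ is continuous and invertible, and $\sup_sE|J_s|^4<\infty$.

The drift terms cancel in the equation for $\eta=Y^k-Y-Jk$, which reads

$$d\eta=\sum_i\big\{\sigma^{(i)}(s,Y+Jk+\eta)-\sigma^{(i)}(s,Y)-\partial\sigma^{(i)}(s,Y)Jk\big\}\,dW^i,\qquad\eta_0=0.$$

Each term in braces is $O(|\eta|+|Jk|^2)$. Itô's isometry and Gronwall's lemma give $\sup_sE|\eta_s|^2\le c\int|k|^4$.

For the second assertion, switch off the drift $Jk'$ from the first time at which $|J|\ge R$. This does not change $Y^k$ on $\{\sup|J|<R\}$. The modified process $\tilde Y$ solves $d\tilde Y=\sigma(s,\tilde Y)(dW+\alpha\,ds)$, where $\alpha$ is adapted and $\int|\alpha|^2\le cR^2\int|k'|^2$.

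By Girsanov's theorem and uniqueness in law, $\tilde Y$ has the law of $Y$ under an equivalent probability. Under that probability, the density of the original one has second moment at most $\exp(cR^2\int|k'|^2)$. The Cauchy–Schwarz inequality gives the claim. ■
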